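# Linear-Time Approximate Equilibria of Continuous-Time Dynamic Discrete Games with Random Reporting Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for continuous-time dynamic discrete games in which firms move on independent Poisson clocks and each move becomes public after an exponential lag with any fixed positive mean. Each firm controls its own state, which takes a bounded number of values, and choice shocks are logit. Flow payoffs are arbitrary bounded functions of the whole industry state. Using public random signals, the algorithm produces strategies that are $\epsilon$-optimal after every history up to a chosen date. The number of payoff evaluations does not depend on the number of firms $N$, and the running time is linear in $N$. When $N$ is large, an approximate Nash equilibrium is obtained without the signals. If the same firms move simultaneously, then for every lag and some constant $\epsilon$, any algorithm needs $2^{\Omega(N)}$ evaluations. Our equilibria are not stationary, and our constants grow exponentially in a power of $1/\epsilon$.

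## 1 Introduction

This paper shows that sequential moves can remove the curse of dimensionality from the computation of approximate equilibria in dynamic oligopoly, provided that moves become public after a random lag. With $N$ heterogeneous firms that each have $S$ states, an industry has $S^N$ configurations. Doraszelski and Judd (2012) and Arcidiacono, Bayer, Blevins and Ellickson (2016), henceforth ABBE, showed that continuous time greatly reduces the work needed at each configuration. It leaves the number of configurations unchanged, and it does not guarantee that an iterative method will find an equilibrium.

Blevins and Kim (2024) suggest that the benefit goes further. They adapt the nested pseudo likelihood (NPL) iteration of Aguirregabiria and Mira (2007) to continuous time, and argue that sequential moves both simplify computation and dampen strategic interaction. In their five-firm example the iteration is much more stable than in discrete time. This is not true of every game: they and Blevins and Jeong (2026) find unstable equilibria with two firms. At given discount and move rates, the general contraction condition of Blevins and Jeong requires payoff differences of order $1/N$. Stationary equilibria of stochastic games are PPAD-hard to compute even when players take turns (Daskalakis, Golowich and Zhang, 2023; Jin, Muthukumar and Sidford, 2023). It has therefore been unclear whether sequential moves make the equilibrium problem itself easier.

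We show that they do. We add one feature to the ABBE setting: a firm's state is made public at Poisson rate $r<\infty$. For logit shocks and bounded payoffs we prove the following.

1. For fixed $r$ and $\epsilon$, an $\epsilon$-equilibrium with public signals can be computed from a bounded number of payoff evaluations, in time $O(N)$ (Proposition 1). We assume no symmetry, monotonicity, contraction or uniqueness, and every firm may have a large effect on its rivals.
2. A variant takes time $2^{o(N)}$ even if the lag shrinks with $N$, as long as $r=o(N/\log N)$ (Proposition 2).
3. For $r>0$ and large $N$, an approximate Nash equilibrium needs no signals (Proposition 3). With instantaneous observation, we obtain an approximate Nash equilibrium with signals when individual rivals have small effects (Proposition 4).
4. With simultaneous moves, constant accuracy requires $2^{\Omega(N)}$ evaluations, whatever the lag. With fixed move dates, the problem is PPAD-hard even for entry games in which each firm has at most two rivals (Proposition 5).

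The algorithm alternates simulated policy valuation with logit policy improvement. This iteration need not converge. We stop it after a uniformly random number of steps, which makes the next revision of firms' valuations correct on average. When firms move one at a time, that is enough.

Several ingredients are known. Zhang, Anagnostides, Farina and Sandholm (2024) use a random iterate as a fixed point in expectation. Trees of nested iterations give dimension-free swap regret bounds in Dagan, Daskalakis, Fishelson and Golowich (2024) and Peng and Rubinstein (2024). Kearns, Mansour and Ng (2002) use recursive simulation for a single agent. Pakes and McGuire (2001) update firms' values by simulation, without a convergence guarantee. Product-form public beliefs appear in Ouyang, Tavafoghi and Teneketzis (2017), and endogenous aggregate randomness appears in the mean field limits of Lacker (2020).

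Earlier dimension reductions require more of the game or deliver less. Oblivious equilibrium (Weintraub, Benkard and Van Roy, 2008) requires small firms, and discrete-time mean field equilibria are themselves PPAD-hard (Yardim, Goldman and He, 2024). Correlated equilibria of static games can be found with few queries (Goldberg and Roth, 2016), but they need private recommendations. Our contribution is to show that independent clocks turn a fixed point in expectation into an approximate equilibrium of a finite-player game with arbitrary bounded payoffs, in which rivals react to each other.

Section 2 presents the model. Section 3 describes the algorithm and its properties. Section 4 treats simultaneous moves, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model

### 2.1 Setting

**States.** Time is $t\in[0,\infty)$. Firm $i=1,\dots,N$ has a state $x_i\in\mathcal X=\{1,\dots,S\}$. Nature's state $x_0$ is a publicly observed finite Markov jump process whose total jump rate is at most $\bar q$. The initial state is common knowledge.

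**Decisions.** Each firm receives opportunities to move at Poisson rate $\lambda$. At an opportunity in state $y$, firm $i$ observes shocks $\xi\in\mathbb R^J$ and chooses $j\in\{0,\dots,J-1\}$. It receives $\psi_{ijy}+\xi_j$, and its state becomes $l_i(j,y)$.

**Reports.** Each firm is reported at Poisson rate $r\in[0,\infty)$. A report publicly reveals the firm's current state. We write $\hat x_i$ for its last reported state and count time 0 as a report. Instantaneous observation, as in ABBE, is the limiting case $r=\infty$, where $\hat x_i=x_i$.

**Payoffs.** Firm $i$ receives a flow payoff $u_i(x,\hat x)$, where $x=(x_0,x_1,\dots,x_N)$. All firms discount at rate $\rho>0$.

**Information.** The public history consists of the reports and their times, the path of $x_0$, and payoff-irrelevant signals $\omega_1,\omega_2,\dots$. The signals are independent uniform draws announced at fixed dates. A firm observes the public history and its own opportunities, shocks and actions, and nothing else. A strategy may use all of this information and may randomize privately.

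**Assumption 1 (Independence).** The decision clocks, report clocks, signals, shocks and nature's process are mutually independent. The shocks are i.i.d. type I extreme value.

**Assumption 2 (Bounded payoffs).** $|u_i|\le\bar u$ and $|\psi_{ijy}|\le\bar u$.

We call $(S,J,\lambda,\rho,\bar q,\bar u)$ the *basic constants*. Every strategy has an expected discounted payoff of absolute value at most
$$B=\big(\bar u+\lambda\bar u+\lambda\,\mathrm E\max_j|\xi_j|\big)/\rho .$$

**Example 1.** Firms enter and exit, so we label the states 0 and 1. A decision to enter costs $\theta_{EC,i}$. Decisions take effect after a random time to build with mean $1/r$, and flow profits are
$$u_i=\hat x_i\Big[\theta_{RS}\ln x_0-\theta_{RN}\ln\Big(1+\sum_{m\ne i}c_{im}\hat x_m\Big)-\theta_{FC,i}\Big].$$
Here $x_0$ is market size, and $(c_{im})$ is any nonnegative matrix with bounded row sums. This is a network version of the game in Blevins and Kim (2024). The market structure $\hat x$ is always observed, and only pending decisions are private.

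### 2.2 Equilibrium and CCP Representation

An *index* for firm $i$ is a vector $b_i\in[-B,B]^S$, which the firm uses in place of its value function. In state $y$ it maximizes $\psi_{ijy}+\xi_j+b_i(l_i(j,y))$. Its conditional choice probabilities (CCPs) are then
$$\sigma_{ijy}=\frac{\exp\{\psi_{ijy}+b_i(l_i(j,y))\}}{\sum_{j'}\exp\{\psi_{ij'y}+b_i(l_i(j',y))\}}\ \ge\ \underline\sigma:=\frac{e^{-2(B+\bar u)}}{J}.\tag{1}$$
Including lump sums, its expected payoff per unit of time is
$$f_i=u_i(x,\hat x)+\lambda\sum_j\sigma_{ijx_i}\big(\psi_{ijx_i}+\gamma-\ln\sigma_{ijx_i}\big),\qquad |f_i|\le\rho B,\tag{2}$$
where $\gamma$ is Euler's constant.

In an *index profile*, $b=(b_1,\dots,b_N)$ is a function of the public history. Let $\pi_i(t)$ be the distribution obtained by starting from firm $i$'s last report and running the Markov chain with rates $\lambda\sigma_{ijy}$ up to time $t$. By Lemma 1 below, the product of these distributions is the Bayesian belief about rivals. The *public state* is $z=(x_0,\hat x,\pi_1,\dots,\pi_N)$.

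**Definition 1.** A profile is an *$\epsilon$-equilibrium up to $T_0$* if, at every time $t\le T_0$ and after every feasible history, no firm can raise its expected payoff by more than $\epsilon$ with any other continuation strategy. Payoffs cover the infinite future and are discounted to $t$. They are evaluated after any signal at $t$ and before any opportunity at $t$ is revealed. A profile is an *$\epsilon$-Nash equilibrium* if the same bound holds ex ante.

A *solver* reads the public history as it unfolds and returns the current CCPs of all firms. One *evaluation* gives it the vector $(u_1,\dots,u_N)$ at a state of its choice. In counting other operations, we charge one unit for an arithmetic operation, an elementary function, an $S\times S$ matrix exponential or a random draw.

### 2.3 Sequential and Simultaneous Moves

The *simultaneous-move version* of a game has the same primitives, but all firms receive their opportunities together. The common dates are either the fixed dates $0,1/\lambda,2/\lambda,\dots$, as in a discrete-time model, or the arrivals of a single Poisson clock with rate $\lambda$, as in Section 2.3 of Blevins and Kim (2024).

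## 3 The Nested Rehearsal Algorithm

### 3.1 Algorithm

Choose a horizon $T$ and positive integers $H$ and $n$. Put $h=T/H$ and $t_k=kh$. The index starts at zero and changes only at $t_1,\dots,t_H$. At date $t_k$ the current index $b$ is replaced by Revise$(k,z,b)$, where $z$ is the current public state. All random numbers for this calculation come from the digits of the signal $\omega_k$, announced at $t_k$.

**Revise$(k,z,b)$.**

1. Draw $L$ uniformly from $\{0,\dots,n-1\}$ and set $b^0=b$.
2. For $\ell=1,\dots,L$, obtain $(\tilde x,U)$ from Rehearse$(k,z,b^{\ell-1})$ and set, for all $i$ and $y$,
$$b_i^\ell(y)=b_i(y)+\frac1n\,\mathbf 1\{\tilde x_i=y\}\,\big(U_i-b_i(y)\big).\tag{3}$$
3. Return $b^L$.

**Rehearse$(k,z,b)$.**

1. Independently draw $\tilde x_i\sim\pi_i$ for each firm and an exponential time $\tau$ with rate $\rho$. If $t_k+\tau\ge T$, return $(\tilde x,0)$.
2. Simulate the game from $t_k$ to $t_k+\tau$, starting from firm states $\tilde x$, public state $z$ and index $b$. At each later revision date, call Revise with fresh random numbers.
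3. Return $\tilde x$ and $U_i=f_i(t_k+\tau)/\rho$ for $i=1,\dots,N$.

A rehearsal calls Revise only at later dates, so the recursion ends. Since $|U_i|\le B$, all indices stay in $[-B,B]$. Every step in (3) starts from the old index $b$. The previous iterate enters only through the rehearsal.

### 3.2 Accuracy and Cost

For $\alpha>0$ define
$$\underline\pi=e^{-\lambda T}\min\{1,\lambda\alpha\underline\sigma\}^S/S!.$$
The following is our main result.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $r<\infty$. Let $T_0\le T$, $h\le\alpha$ and $(\rho+\lambda+r)h\le n^{-2}$. Then the algorithm defines an $\epsilon^*$-equilibrium up to $T_0$, where*
$$\epsilon^*=\frac{2\lambda B}{\rho}\left[2(\rho+r)\alpha+11\sqrt{\frac{S}{n\underline\pi}}\,\right]+2Be^{-\rho(T-T_0)}.\tag{4}$$
*It makes at most $n^H$ evaluations along any history.*

*Consequently, for every $\epsilon\in(0,1)$ and $T_0\ge0$, an $\epsilon$-equilibrium up to $T_0$ is computed with at most $C$ evaluations and $CN$ expected operations. The constant $C$ depends only on $\epsilon$, $T_0$, $r$ and the basic constants. For fixed $T_0$ and basic constants, $\ln C$ is bounded by a polynomial in $(1+r)/\epsilon$.*

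The proof has three steps.

First, actual play under $b^L$ has the same law as one more rehearsal. Averaging over $L$ therefore moves the index, in expectation, toward the value of the play that actually follows. The error does not depend on whether the iterates converge, cycle or wander.

Second, a firm's value at each own state is a bounded martingale plus a bounded drift. This is where the lag is used: rivals behave in the same way at every own state until the next report. Such a process has bounded quadratic variation, so an index revised in small, nearly unbiased steps is close to it most of the time.

Third, a firm's opportunities arrive independently of public events. An index that is accurate most of the time is thus accurate at most of the firm's decisions. This step fails with simultaneous moves, because every decision then coincides with an event that can move all values at once.

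No spectral radius appears in (4). This contrasts with the local convergence conditions for NPL in Kasahara and Shimotsu (2012) and Blevins and Kim (2024).

### 3.3 Short Lags and Public Signals

The lag can be much shorter than any constant if we accept a higher cost.

**Proposition 2.** *Under Assumptions 1 and 2, fix $\epsilon$, $T_0$ and the basic constants. For all $N\ge2$ and $r<\infty$, a variant of the algorithm computes an $\epsilon$-equilibrium up to $T_0$ with $N^{O(1+r)}$ evaluations and expected operations. This is $2^{o(N)}$ whenever $r=o(N/\log N)$.*

The industry has a decision opportunity every $1/(\lambda N)$ units of time on average. The cost is thus subexponential once a typical lag spans many more than $\log N$ of these opportunities.

In a large industry the report times can replace the signals.

**Proposition 3.** *Under Assumptions 1 and 2, let $0<r<\infty$. There is an $N_0$, depending only on $\epsilon$, $r$ and the basic constants, with the following property. For $N\ge N_0$, running the algorithm on random numbers read from the report times gives a $2\epsilon$-Nash equilibrium of the game without public signals.*

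For $r=\infty$ we have a partial result. Flow payoffs are then functions $u_i(x)$. Let $w_{im}$ be the largest change in $u_i$ caused by changing $x_m$ alone, and let $\chi=\max_i(\sum_{m\ne i}w_{im}^2)^{1/2}$, where the sum runs over rival firms.

**Proposition 4.** *Under Assumptions 1 and 2, let $r=\infty$. An $(\epsilon+\sqrt S\chi/(2\rho))$-Nash equilibrium with public signals can be computed at the cost given in Proposition 1 for $r=0$.*

## 4 Simultaneous Moves

Neither the lag nor the signals explain Proposition 1 on their own. The lower bounds below allow both. They use entry games with $S=3$ and $J=2$, in which each potential entrant either enters or leaves for good at its first opportunity.

**Proposition 5.** *Fix any $\lambda,\rho>0$ and any $r\in[0,\infty]$, and let moves be simultaneous.*

*(a) There are constants $\bar u$ and $\epsilon_0>0$ such that any solver yielding an $\epsilon_0$-Nash equilibrium of every such game with payoff bound $\bar u$ makes $2^{\Omega(N)}$ evaluations in the worst case. This holds for fixed dates and for a common Poisson clock, with public signals allowed.*

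*(b) With fixed dates, it is PPAD-hard to compute the initial CCPs of a $1/200$-equilibrium up to $T_0=0$. This holds when profits are linear and decreasing in rivals' entry and each firm has at most two rivals. With more rivals, it also holds subject to any fixed positive upper bound on $\chi$.*

These games belong to the class covered by Proposition 1. For the same primitives and any finite $r$, replacing one common clock by $N$ independent clocks lowers the number of evaluations from $2^{\Omega(N)}$ to a constant.

## 5 Conclusion

When moves become public after a random lag, sequential timing reduces the cost of computing a fixed-accuracy equilibrium from exponential to linear in the number of firms. Policy iteration does not have to be stable for this to hold.

The result has three limits. The equilibria are approximate and depend on an auxiliary public state, so they are not the stationary Markov perfect equilibria assumed in estimation. Our bound on $C$ is far too large to recommend the algorithm for applied work as it stands. Finally, we have not settled the case of exactly instantaneous observation with arbitrary payoffs.

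## Appendix A. Proofs

### A.1 Proof of Proposition 1

We first prove four lemmas. Write $\eta=1/n$, so that $(\rho+\lambda+r)h\le\eta^2$. Fix a firm $i$. Its rivals follow the algorithm, while firm $i$ uses an arbitrary strategy. Let $\mathcal F_t$ be its information at time $t$. Expectations refer to this law unless stated otherwise.

**Lemma 1.** *Given $\mathcal F_t$, the states $x_m(t)$, $m\ne i$, are independent with distributions $\pi_m(t)$.*

*Proof.* Condition on all report times, all signals, the path of $x_0$, and firm $i$'s clock, shocks and private randomization. These are independent of the rivals' decision clocks and shocks. We use induction over successive reports.

Between two reports, the indices are determined by the conditioning variables and the earlier reported states. The rivals therefore evolve as independent Markov chains with the rates that define $\pi_m$, and the product form is preserved. A report on a rival replaces one factor by a point mass and leaves the others unchanged. A report on firm $i$ reveals nothing new, since $x_i$ is determined by the conditioning variables and earlier reports.

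The resulting conditional law depends only on the public history up to $t$, which proves the claim. ∎

For $t\le T$, let $V(t,z,b,y)$ be firm $i$'s expected payoff over $[t,T]$, discounted to $t$, in the following situation. The public state is $z$, the index in force is $b$, its own state is $y$, its rivals' states are drawn independently from the $\pi_m$, and every firm follows the algorithm. At a revision date, $b$ denotes the revised index. This value is defined even if $\pi_i(y)=0$, because a report simply resets $\pi_i$.

Write $Y(t,y)=V(t,z(t),b(t),y)$. This is a function of the public history, and $|Y|\le B$.

**Lemma 2.** *Let $b^+$ be the output of Revise$(k,z,b)$. For every $y$,*
$$\Big|\mathrm E\big[b_i^+(y)-b_i(y)\big]-\eta\,\pi_i(y)\,\mathrm E\big[V(t_k,z,b^+,y)-b_i(y)\big]\Big|\le2B\eta^2,$$
*where the expectations are over $\omega_k$.*

*Proof.* Generate $b^0,\dots,b^{n-1}$ independently of $L$, and put
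$$g_\ell=\mathrm E\big[V(t_k,z,b^\ell,y)-b_i(y)\big],\qquad |g_\ell|\le 2B.$$
A rehearsal follows the same rules as actual play, and $\tau$ has density $\rho e^{-\rho s}$. Hence, in the $\ell$th rehearsal, the mean of $U_i$ given $b^{\ell-1}$ and $\tilde x_i=y$ is $V(t_k,z,b^{\ell-1},y)$. By (3),
$$\mathrm E\big[b_i^\ell(y)-b_i(y)\big]=\eta\,\pi_i(y)\,g_{\ell-1}\qquad(\ell\ge1).$$
Averaging over $L$, the first term in the lemma equals $\eta^2\pi_i(y)\sum_{\ell=0}^{n-2}g_\ell$. The second equals $\eta^2\pi_i(y)\sum_{\ell=0}^{n-1}g_\ell$. They differ by $\eta^2\pi_i(y)g_{n-1}$. ∎

**Lemma 3.** *For every $y$ and $t\le t'\le\min\{t+h,T\}$,*
$$\big|\mathrm E[Y(t',y)\mid\mathcal F_t]-Y(t,y)\big|\le2B\eta^2.\tag{5}$$
*Consequently,*
$$\mathrm E\big(Y(t',y)-Y(t,y)\big)^2\le \mathrm EY(t',y)^2-\mathrm EY(t,y)^2+4B^2\eta^2.\tag{6}$$

*Proof.* Let $\mathrm E^y$ refer to the continuation that defines $Y(t,y)$. Applying Lemma 1 to that continuation gives
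$$Y(t,y)=\mathrm E^y\Big[\int_t^{t'}e^{-\rho(s-t)}f_i(s)\,ds+e^{-\rho(t'-t)}Y(t',x_i(t'))\Big].$$
We have $|f_i|\le\rho B$, and firm $i$ moves in $(t,t']$ with probability at most $\lambda h$. Therefore
$$|Y(t,y)-\mathrm E^yY(t',y)|\le2B(\rho+\lambda)h.$$

By Lemma 1, we can couple this continuation with the actual one so that they share the rivals' initial states, all clocks, the rivals' shocks, the signals and nature's path. The two public histories then coincide until firm $i$ is next reported. That happens by $t'$ with probability at most $rh$. Since $Y(t',y)$ is a function of the public history,
$$\big|\mathrm E^yY(t',y)-\mathrm E[Y(t',y)\mid\mathcal F_t]\big|\le2Brh.$$
Adding the two bounds gives (5). Inequality (6) follows from (5) and the identity $(Y'-Y)^2=Y'^2-Y^2-2Y(Y'-Y)$. ∎

Now fix a history at a time $t_*\le T_0$, and condition all expectations on it. Let $t_{k_0}$ be the first grid date at or after $t_*$. For $k_0\le k<H$ define
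$$v_k=(1-e^{-\rho h})e^{-\rho h(k-k_0)}.$$
These weights decrease, sum to at most one, and satisfy $v_{k_0}\le\eta^2$. Summation by parts gives the following fact:
$$\text{if all partial sums of }c_{k_0},c_{k_0+1},\dots\text{ are at most }M\ge0,\text{ then }\sum_kv_kc_k\le\eta^2M.\tag{7}$$
Let $e_k(y)=b_i(t_k,y)-Y(t_k,y)$ be the error in the index just after the revision at $t_k$.

**Lemma 4.** *For every $y$,*
$$\sum_kv_k\sup_{t\in[t_k,t_{k+1}]}\mathrm E\big(Y(t,y)-Y(t_k,y)\big)^2\le9B^2\eta^2,\tag{8}$$
$$\sum_kv_k\,\mathrm E\big[\pi_i(t_{k+1},y)\,e_k(y)^2\big]\le55B^2\eta.\tag{9}$$

*Proof.* We suppress $y$. Put $Y_k=Y(t_k)$ and
$$s_k=\mathrm EY_{k+1}^2-\mathrm EY_k^2+8B^2\eta^2.$$
Adding (6) for $[t_k,t]$ and for $[t,t_{k+1}]$ gives $\mathrm E(Y(t)-Y_k)^2\le s_k$. By (7), $\sum_kv_ks_k\le9B^2\eta^2$. This proves (8).

Next put $\Delta_k=Y_{k+1}-Y_k$, $\delta_k=b_i(t_{k+1})-b_i(t_k)$ and $\pi=\pi_i(t_{k+1})$. Since $e_{k+1}=e_k+\delta_k-\Delta_k$,
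$$\mathrm Ee_{k+1}^2\le \mathrm Ee_k^2+2\mathrm E[e_k\delta_k]-2\mathrm E[e_k\Delta_k]+2\mathrm E\delta_k^2+2\mathrm E\Delta_k^2.$$
We have $|e_k|\le2B$ and $|\delta_k|\le2B\eta$. Thus $2\mathrm E\delta_k^2\le8B^2\eta^2$, and (5) gives $-2\mathrm E[e_k\Delta_k]\le8B^2\eta^2$.

For the remaining cross term, condition on the history just before $\omega_{k+1}$. Both $e_k$ and $\pi$ are known then, and the signal is independent of that history whatever strategy firm $i$ uses. Since $Y_{k+1}-b_i(t_k)=\Delta_k-e_k$, Lemma 2 gives
$$\begin{aligned}2\mathrm E[e_k\delta_k]&\le2\eta\,\mathrm E[\pi e_k(\Delta_k-e_k)]+8B^2\eta^2\\&\le-\eta\,\mathrm E[\pi e_k^2]+\mathrm E\Delta_k^2+8B^2\eta^2.\end{aligned}$$
Combining these bounds with $\mathrm E\Delta_k^2\le s_k$,
$$\eta\,\mathrm E[\pi e_k^2]\le \mathrm Ee_k^2-\mathrm Ee_{k+1}^2+3s_k+24B^2\eta^2.$$
Multiply by $v_k$ and sum. By (7) the right side is at most $(4+27+24)B^2\eta^2$, which proves (9). ∎

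We now prove the proposition.

*Step 1. The gain from deviating is bounded by the index error.* Payoffs after $T$ contribute at most $2Be^{-\rho(T-T_0)}$ to the gain. For payoffs up to $T$ we use the standard telescoping argument (Kakade and Langford, 2002). Define
$$D(t)=\max_j\big|b_i(t,y_j)-Y(t,y_j)\big|\le2B,\qquad y_j=l_i(j,x_i(t-)).$$

Consider the strategy that follows the deviation at the first $m$ opportunities after $t_*$ and follows the algorithm afterwards. The strategies for $m-1$ and $m$ agree until the $m$th opportunity, at time $\tau_m$. Under either one, action $j$ at that time is worth $\psi_{ijy}+\xi_j+Y(\tau_m,y_j)$, where $y$ is the current state. The algorithm maximizes the same expression with $b_i$ in place of $Y$, so any other action gains at most $2D(\tau_m)$.

Sum over $m$, using dominated convergence. The opportunities form a Poisson process with rate $\lambda$ relative to $(\mathcal F_t)$, and almost surely none coincides with a public event. The gain up to $T$ is therefore at most
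$$\mathrm E\sum_{m:\,\tau_m\le T}2e^{-\rho(\tau_m-t_*)}D(\tau_m)=\frac{2\lambda}{\rho}\int_{t_*}^T\rho e^{-\rho(t-t_*)}\,\mathrm ED(t)\,dt.\tag{10}$$

*Step 2. The relevant states have positive belief.* Times $t<t_*+\alpha$ contribute at most $2B\rho\alpha$ to the integral in (10). Let $t\ge t_*+\alpha$ and $t\in[t_k,t_{k+1})$. Then $k\ge k_0$, and the interval $(t_{k+1}-\alpha,t_{k+1}]$ lies after $t_*$. Firm $i$ is reported in this interval with probability at most $r\alpha$. These events contribute at most $2Br\alpha$ to the integral.

Otherwise, the last report before $t_{k+1}$ has an age $A\in[\alpha,T]$ and is no later than $t_k$. Each $y_j$ is then reachable from the reported state, and hence reachable by some sequence of $m<S$ actions. The chain defining $\pi_i$ has exactly $m$ opportunities and takes those actions with probability at least
$$e^{-\lambda A}(\lambda A\underline\sigma)^m/m!\ \ge\ \underline\pi.$$
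So $\pi_i(t_{k+1},y_j)\ge\underline\pi$ for every $j$. As the index is constant on $[t_k,t_{k+1})$,
$$D(t)\le\Big(\frac1{\underline\pi}\sum_y\pi_i(t_{k+1},y)e_k(y)^2\Big)^{1/2}+\Big(\sum_y\big(Y(t,y)-Y(t_k,y)\big)^2\Big)^{1/2}.$$

*Step 3. Accuracy.* The interval $[t_k,t_{k+1})$ has weight at most $v_k$ in the integral in (10). By Jensen's inequality and Lemma 4, the last display contributes at most
$$B\sqrt{55S\eta/\underline\pi}+3B\eta\sqrt S\ \le\ 11B\sqrt{S\eta/\underline\pi}.$$
Adding the contributions gives (4).

*Step 4. Cost.* Let $R_k$ be the largest number of rehearsals, including nested ones, caused by one call of Revise at $t_k$. Then $R_k\le(n-1)(1+\sum_{j>k}R_j)$, so
$$1+\sum_{j\ge k}R_j\le n\Big(1+\sum_{j>k}R_j\Big).$$
Hence there are at most $n^H$ rehearsals in total. Apart from its nested rehearsals, each makes at most one evaluation. Between revision dates the firms can be simulated separately. Each rehearsal therefore takes $O\big(N(H+(\lambda+r+\bar q)T)\big)$ expected operations, with a constant depending on $S$ and $J$. The same bound covers the processing of the actual history.

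Given $\epsilon$, choose
$$T=T_0+\frac1\rho\ln\Big(2+\frac{6B}\epsilon\Big),\qquad \alpha=\frac{\epsilon\rho}{12\lambda B(\rho+r)},\qquad n=\Big\lceil\frac S{\underline\pi}\Big(\frac{66\lambda B}{\rho\epsilon}\Big)^2\Big\rceil,$$
and take the least $H$ that meets the conditions on $h$. Each of the three terms in (4) is then at most $\epsilon/3$. None of these choices involves $N$. Since $e^{\lambda T}=e^{\lambda T_0}(2+6B/\epsilon)^{\lambda/\rho}$, both $n$ and $H$ are bounded by polynomials in $(1+r)/\epsilon$. ∎

### A.2 Proof of Proposition 2

In step 2 of Revise, run a separate rehearsal for each pair $(i,y)$, with $\tilde x_i=y$ imposed and the other states drawn as before. Use its payoff $U_i$ to update the entry $b_i(y)$ by (3).

Lemma 2 and inequality (9) now hold with the factor $\pi_i$ replaced by 1, by the same proofs. Lemmas 1 and 3 are unchanged. No lower bound on beliefs is needed, so (4) holds with $\underline\pi=1$ and $\alpha=h$. As $(\rho+r)h\le n^{-2}$, we may choose $n$ and $T$ independently of $r$ and $N$, and then $H=O(1+r)$. The count in Step 4 becomes $(nNS)^H=N^{O(1+r)}$. ∎

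### A.3 Proof of Proposition 3

Take the profile of Proposition 1 with $T_0=0$. Represent nature's jumps by thinning a Poisson clock with rate $\bar q$, and let $\mu=N(\lambda+r)+\bar q$. Fix $h'<h$, and divide each window $(t_k-h',t_k)$, $k=1,\dots,H$, into cells of length $\zeta$.

Select the cell that contains the first report in window $k$, and let $\phi_k\in(0,1)$ be the report's relative position in that cell. Let the odd and even binary digits of $\phi_k$ form two numbers $\omega_k$ and $\phi_k'$. At $t_k$ the firms run the algorithm with signal $\omega_k$, treating the report as if it had occurred at position $\phi_k'$. If the window has no report, they leave the index unchanged.

Fix a firm $i$. Let $G$ be the event that every window has a report, that the selected cells contain no other arrival of any clock, and that firm $i$ has no opportunity in any window. Then
$$\Pr(G^c)\le H\big(e^{-Nrh'}+\mu\zeta+\lambda h'\big).$$
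The event $G$ is determined by the number of arrivals of each clock in each cell. Given such counts in $G$, the $\phi_k$ are independent uniforms, independent of all other randomness. The same is true of the $\omega_k$ and $\phi_k'$. We can therefore couple the games with and without signals so that, on $G$, the signals are the $\omega_k$ and the arrivals agree except that $\phi_k'$ replaces $\phi_k$.

Any strategy of firm $i$ in the game without signals can be imitated in the game with signals, by recovering $\phi_k$ from $(\omega_k,\phi_k')$ at $t_k$. On $G$ the two games produce the same decisions, and payoffs differ by at most $2\bar uH\zeta$. This also holds when firm $i$ follows the profile in both games.

Under every strategy, the absolute discounted payoff is at most
$$\bar u/\rho+\sum_me^{-\rho\tau_m}\big(\bar u+\max_j|\xi_j(\tau_m)|\big).$$
This variable has a finite second moment that does not depend on $N$. By the Cauchy–Schwarz inequality, $G^c$ contributes $O(\Pr(G^c)^{1/2})$ to expected payoffs.

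Choose $h'$ small, then $N_0$ large, and then $\zeta$ small for the given $N\ge N_0$. Expected payoffs in the two games then differ by at most $\epsilon/2$, both for the profile and for any deviation. The gain from deviating is thus at most $2\epsilon$. ∎

### A.4 Proof of Proposition 4

Apply Proposition 1 to the auxiliary game with payoffs $u_i(x)$ and $r=0$, and use the resulting profile in the game with $r=\infty$. Let $\mathcal P_t$ be the history of nature and the signals. The rivals ignore firm $i$, and their states are independent given $\mathcal P_t$. Define
$$\tilde u_i(t,y)=\mathrm E\big[u_i(y,x_{-i}(t))\mid\mathcal P_t\big].$$
By the Efron–Stein inequality, the conditional variance of $u_i(y,x_{-i}(t))$ is at most $\chi^2/4$. Hence
$$\mathrm E\max_y\big|u_i(y,x_{-i}(t))-\tilde u_i(t,y)\big|\le\sqrt S\chi/2.$$
Replacing $u_i$ by $\tilde u_i$ therefore changes the payoff of any strategy by at most $\sqrt S\chi/(2\rho)$.

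Under $\tilde u_i$, the rivals' paths affect neither payoffs nor $\mathcal P_t$. A deviator thus earns the same payoff if it responds to privately simulated copies of its rivals. That is a feasible strategy in the auxiliary game, where $u_i$ and $\tilde u_i$ give equal expected payoffs. It gains at most $\epsilon$ by Proposition 1. ∎

### A.5 Proof of Proposition 5

We use two published results.

**Query lower bound** (Rubinstein, 2016, Corollary 1.9). There are constants $\epsilon_1,\delta_1>0$ with the following property. In $N$-player games with two actions and payoffs in $[0,1]$, any randomized algorithm needs $2^{\Omega(N)}$ payoff queries to find a mixed profile in which a fraction at least $1-\delta_1$ of the players are $\epsilon_1$-best responding.

**Pure-Circuit** (Deligkas, Fearnley, Hollender and Melissourgos, 2024). An instance has nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes so that the following hold.

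- The output of a NOR gate is 1 if both inputs are 0, and is 0 if either input is 1.
- At least one of the two outputs of a PURIFY gate is in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

*The games.* Each firm starts as a potential entrant. Action 1 takes it to the absorbing state "in" and action 0 to the absorbing state "out". Let $a_i$ indicate the state "in". Set $\psi=0$ and $u_i=\rho\,a_i\,g_i(a_{-i})$, for functions $g_i$ given below.

At the first common opportunity, actions are independent given the public history. Let $p_i$ be firm $i$'s conditional entry probability. Put $p_i^*=\Lambda(\mathrm E_pg_i)$, where $\Lambda$ is the logistic function and $\mathrm E_p$ refers to independent entry with probabilities $p$.

A firm that enters with probability $p_i$ obtains an expected shock of at most $\gamma$ plus the entropy of $p_i$. Later opportunities yield only shocks. Switching to a best response therefore gains at least the Kullback–Leibler divergence of $p_i$ from $p_i^*$, measured at the date of the move. By Pinsker's inequality,
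$$\text{gain}\ \ge\ 2(p_i-p_i^*)^2.\tag{11}$$

*Part (a).* Given a static game with payoffs $G_i\in[0,1]$, set
$$g_i(a_{-i})=\frac2{\epsilon_1}\big[G_i(1,a_{-i})-G_i(0,a_{-i})\big].$$
Then $\bar u=2\rho/\epsilon_1$ bounds the payoffs, and one evaluation costs at most $2N$ static queries.

Simulate the public history up to the first opportunity and read $p$ from the solver. For the Poisson clock, draw the time of that opportunity with rate $\lambda+\rho$, which absorbs the discount factor. With $\beta=\lambda/(\lambda+\rho)$, (11) gives
$$\mathrm E|p_i-p_i^*|\le\sqrt{\epsilon_0/(2\beta)}$$
for every $i$ under either protocol. Take $\epsilon_0$ small. By two applications of Markov's inequality, with probability at least $0.9$ a fraction at least $1-\delta_1$ of the firms have $|p_i-p_i^*|\le\epsilon_1/2$.

If $d\in[-1,1]$ is player $i$'s expected payoff difference in the static game, the regret of $p_i^*$ is $|d|/(1+e^{2|d|/\epsilon_1})\le\epsilon_1/2$. The regret of $p_i$ exceeds this by at most $|p_i-p_i^*|$. So $p$ solves Rubinstein's problem with probability at least $0.9$, and the lower bound follows.

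*Part (b).* By (11), a $1/200$-equilibrium up to $T_0=0$ has $|p_i-p_i^*|\le0.05$ for every $i$. Give a firm the value 0 if $p_i\le0.1$, the value 1 if $p_i\ge0.9$, and $\bot$ otherwise. Since $\Lambda(3)>0.95$, a firm has value 1 if $\mathrm E_pg_i\ge3$ and value 0 if $\mathrm E_pg_i\le-3$.

Create a firm for each node of a Pure-Circuit instance. For a NOR gate with inputs $m,m'$ and output $i$, set
$$g_i=15(0.5-a_m-a_{m'}).$$
Its mean is at least $4.5$ if both inputs are 0, and at most $-6$ if either input is 1. The gate is satisfied.

For a PURIFY gate with input $m$ and outputs $i,k$, add two firms $i',k'$ and set
$$g_{i'}=15(0.3-a_m),\qquad g_{k'}=15(0.7-a_m),$$
$$g_i=15(0.5-a_{i'}),\qquad g_k=15(0.5-a_{k'}).$$
If $p_m\le0.1$, then $i'$ and $k'$ have value 1, so both outputs are 0. If $p_m\ge0.9$, both outputs are 1. In general, $p_m\le0.5$ gives $k$ the value 0, and $p_m\ge0.5$ gives $i$ the value 1. This gate is also satisfied, so the initial CCPs solve the instance.

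Finally, replace each firm by $M$ copies and each $a_m$ by the share of its copies that enter. The same argument applies to the average entry probability of each group. Now $\chi\le15\rho\sqrt{2/M}$, which is below any fixed positive bound for a large enough constant $M$. ∎
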